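# From Supermajority to Unanimity: Sharp Quotas for Pareto-Improving Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** How popular must a priority pricing system be before it can be amended to benefit everyone? I study this question in the model of Kang and Dworczak (2026), where assignments can be randomized and unequal service lowers average quality. I drop their assumption that this loss can be made negligible. With uniformly distributed types, any system that benefits more than three quarters of the population can be amended into a strict Pareto improvement by adding one tier. No type distribution admits a lower quota, and every nonuniform one requires a higher quota. If the density varies by a factor of at most $\kappa$, the worst-case quota is exactly $1-(1+\kappa)^{-2}$. I also give an exact test for two-lane highways with uniform types and a sufficient test for all log-concave densities.

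*JEL classification*: D82, D47, D71

*Keywords*: Pareto improvements, priority pricing, supermajority, mechanism design

## 1 Introduction

A public authority rarely knows whether a reform could be made to benefit everybody. It can more easily learn how many people would benefit from the proposal on the table. Wicksell (1896), who regarded unanimous consent as the ideal, suggested settling for majorities such as three quarters or five sixths. In general this is only a compromise. A head count ignores how much the losers lose, and privately informed losers cannot simply be identified and paid.

This paper shows that, for priority pricing, a large enough head count proves that unanimity is attainable, and it determines how large the count must be.

The setting is that of Kang and Dworczak (2026), henceforth KD. Agents privately know their willingness to pay for quality. Under the status quo all receive the same quality, and any departure lowers the average. KD show that two priced tiers never yield a Pareto improvement. Three do, provided that the designer can randomize and that the loss in average quality can be made arbitrarily small relative to the dispersion created. This last assumption, *smoothness*, fails whenever separating users has a fixed cost, as when an express lane needs a barrier.

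Smoothness supplies two-tier systems that benefit a share of the population arbitrarily close to one. The positive result of KD can therefore be read as a passage from almost unanimous approval to unanimous approval. I ask how far the first of these can be lowered.

My first result is a lower bound. For every type distribution, there is a technology under which some mechanism benefits nearly three quarters of the agents, yet no mechanism with any number of tiers is a Pareto improvement. Unless types are uniform, the share can exceed three quarters. For some densities that vary by a factor $\kappa$, it approaches $1-(1+\kappa)^{-2}$.

My second result shows that the last examples are the worst possible. Suppose that all but a share $(1+\kappa)^{-2}$ of the agents gain at least $c>0$ from a mechanism. Then lotteries and new prices, with no change in the physical service, give *every* agent at least $c$. A two-tier system needs only a third tier. With uniform types, the highest attainable approval is therefore either 100 percent or at most 75 percent.

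The uniform case conveys the intuition. Gains are convex in type, so the worst-off half of the population is an interval. When the reform is popular enough, pooling this half returns it to the status quo quality. The prices of the remaining tiers can then be raised. After the proceeds are rebated, each pooled agent obtains exactly the average gain that this half had before. By convexity, that average is at least the first quartile of the original gains.

Section 2 describes the model, and Section 3 states and proves the main results. Section 4 treats two-lane highways, log-concave types, and multidimensional quality. Section 5 concludes.

### 1.1 Related Literature

The closest work is KD, from whom I take the model, the axioms, and the decomposition (2). Their three-tier theorem follows from Theorem 2 below. They also relax smoothness in a different direction, by a local condition that requires a family of arbitrarily small reforms to be feasible. My condition concerns a single reform of any size. Chao and Wilson (1987), Gershkov and Schweinzer (2010), and Hall (2018) obtain Pareto improvements where pricing need not lower average quality.

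Pooling intermediate types at their endowment is familiar from work on countervailing incentives and on trade from interior ownership (Cramton, Gibbons, and Klemperer, 1987; Lewis and Sappington, 1989). Lemma 2 adapts the ironing around the worst-off type in Lu and Robert (2001) and Loertscher and Wasser (2019), which builds on Myerson (1981). Kleiner, Moldovanu, and Strack (2021) treat optimization over mean-preserving contractions in general. The contribution here is the sharp link between what pooling can achieve and the number of agents who gain before pooling. I know of no earlier result of this kind.

Caplin and Nalebuff (1988, 1991) use the geometry of Grünbaum (1960) to find supermajority rules under which an unbeaten proposal exists. Their voters' payoff differences are linear in type, whereas choice from a menu makes them convex. Section 4.3 borrows their use of the Brunn–Minkowski inequality. In income taxation, Bierbrauer, Boyer, and Peichl (2021) study reforms with majority support, and Bierbrauer, Boyer, and Hansen (2023) study Pareto-improving ones.

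## 2 Framework

### 2.1 Setup

A unit mass of agents have private types $r\in R=[\underline r,\bar r]\subset\mathbb R_+$. Types have distribution $G$ with a positive continuous density $g$. Write $\bar g=\max g$, and call $\kappa=\bar g/\min g$ the *density ratio*. Expected quality $Q\in[0,1]$ at price $p$ gives utility $rQ-p$. Under the *benchmark*, everyone receives $Q_0$ and pays nothing.

A *schedule* is a nondecreasing function $x(r)=Q(r)-Q_0$. Schedules that agree almost everywhere are identified, and I take them to be continuous at $\underline r$ and $\bar r$. A schedule has $n$ *tiers* if its distribution has $n$ support points. Incentive compatibility and budget balance, $\mathbf E[p]=0$, determine payments from the schedule. The *gain* over the benchmark,
$$\Delta(r)=rx(r)-p(r),$$
is convex, with $\Delta'=x$ almost everywhere.

### 2.2 Approval and Amendments

The *approval* of a schedule is $\Pr[\Delta>0]$. Its *opponents* are the types with $\Delta\le0$, who form an interval. Its *floor* is $\min\Delta$. A schedule is a *strict Pareto improvement* if its floor is positive.

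An *amendment* of $x$ is a schedule $\tilde x$ whose distribution is a mean-preserving contraction of that of $x$. Equivalently, $\int_{\underline r}^r(\tilde x-x)\,dG\ge0$ for all $r$, with equality at $\bar r$. An amendment reassigns the same physical qualities by lottery and resets prices.

**Example.** Commuters' values of a minute are uniform on $[0,1]$, and quality is measured in minutes. An express lane saves half of them two minutes and delays the other half by three. The opponents are the types in $[5/12,5/8]$, so approval is $19/24$. Now offer a pass that admits its holder to the express lane with probability $3/5$, priced so that the types in $[0.3,0.8]$ choose it. Lane loads are unchanged, and every commuter gains at least $1/20$.

### 2.3 Feasible Policies

The technology is a set $\mathcal F$ of schedules that contains the benchmark $x=0$. I keep two of the three axioms of KD.

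**Axiom 1 (Randomization).** *Every amendment of a member of $\mathcal F$ belongs to $\mathcal F$.*

**Axiom 2 (Friction).** *Every nonzero $x\in\mathcal F$ has $\mathbf E[x]<0$.*

Their third axiom, smoothness, asks that for each $\varepsilon>0$ some $x\in\mathcal F$ satisfy $\mathbf E[x_+]>0$ and $-\mathbf E[x]\le\varepsilon\,\mathbf E[x_+]$. I do not impose it. It fails in the example if no other lane configuration is available.

## 3 Main Results

**Definition 1.** The *quota* $\theta(G)$ is the smallest number with the following property: under Axioms 1 and 2, if some feasible schedule has approval above $\theta(G)$, then a strict Pareto improvement is feasible.

### 3.1 Statement and Discussion of Main Results

Call $\mathcal F$ *blocked* if it satisfies both axioms and each of its nonzero members makes a positive mass of agents strictly worse off. A blocked set contains no Pareto improvement, strict or otherwise. The first result says that it can still contain very popular mechanisms.

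**Theorem 1.** *Let $\varepsilon>0$.*

*(i) For every $G$, some blocked set contains a three-tier schedule with approval above $3/4-\varepsilon$. If $G$ is not uniform, the approval can be made to exceed $3/4$.*

*(ii) For every $\kappa\ge1$, there are a distribution with density ratio $\kappa$ and a blocked set that contains a three-tier schedule with approval above $1-(1+\kappa)^{-2}-\varepsilon$.*

The second result is the matching guarantee.

**Theorem 2.** *Let $G$ have density ratio $\kappa$, let $\mathbf E[x]\le0$, and let $c>0$. If*
$$\Pr[\Delta<c]\le\frac1{(1+\kappa)^2},$$
*then $x$ has an amendment with floor at least $c$. If $x$ has $n$ tiers, the amendment needs at most $n+2$. It needs at most $n+1$ if $n=2$ or if $g$ is log-concave.*

Since $\Pr[\Delta<c]$ decreases to $\Pr[\Delta\le0]$ as $c\downarrow0$, the two theorems give the following.

**Corollary 1.** *Every $G$ satisfies $3/4\le\theta(G)\le1-(1+\kappa)^{-2}$. The first inequality is an equality if and only if $G$ is uniform. The upper bound is the supremum of $\theta(G)$ over distributions with density ratio $\kappa$.*

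The quota is thus below one for every distribution in the model, and it does not depend on the technology. Whenever a strict Pareto improvement is impossible, *every* priority system fails to benefit at least a share $(1+\kappa)^{-2}$ of the population.

Theorem 2 also says how much everyone can gain. With uniform types, the first quartile of any feasible mechanism's gains, if positive, can be made the minimum gain.

To recover the theorem of KD, take $x$ as in their smoothness axiom. Pool the types with $x>0$ at their mean $x_H$, and pool the others at their mean $-x_L$. Let $k$ be the threshold type. Both $G(k)x_L$ and $(1-G(k))x_H$ are at least $\mathbf E[x_+]$, and (2) below gives $\Delta(k)=k\,\mathbf E[x]$. The opponents therefore occupy an interval of length at most
$$-k\,\mathbf E[x]\left(\frac1{x_L}+\frac1{x_H}\right)\le\bar r\varepsilon .$$
For small $\varepsilon$, Theorem 2 yields a three-tier strict Pareto improvement.

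### 3.2 Proofs of Main Results

Let $\psi_L=r+G/g$ and $\psi_H=r-(1-G)/g$. Budget balance says that $\mathbf E[\Delta]=\mathbf E[rx]$. Together with $\Delta'=x$, this gives, for each type $r_0$,
$$\Delta(r_0)=\int_{\underline r}^{r_0}\psi_L\,x\,dG+\int_{r_0}^{\bar r}\psi_H\,x\,dG. \tag{1}$$
Integration by parts turns (1) into the decomposition of KD:
$$\Delta(r_0)=r_0\mathbf E[x]+\int_R\Big[(r_0-k)_+G(k)+(k-r_0)_+(1-G(k))\Big]dx(k). \tag{2}$$

Both proofs use the prices at which a dealer who values quality at $z\in R$ would buy it from the agents and sell it to them. Define
$$\Pi_L(z)=\max_{s\in R}\,(z-s)G(s),\qquad \Pi_H(z)=\max_{t\in R}\,(t-z)(1-G(t)).$$
A *quote* is a triple $(z,s,t)$ in which $s$ and $t$ attain these maxima. Quotes form a compact set, and each has $s<t$. If $z$ is interior, then $\underline r<s<z<t<\bar r$. If $z=\underline r$ then $s=\underline r$, and if $z=\bar r$ then $t=\bar r$.

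Let $\hat r=z+\Pi_H-\Pi_L$. By the definitions of $\Pi_L$ and $\Pi_H$, both $(\hat r-k)G(k)$ and $(k-\hat r)(1-G(k))$ are at most
$$\Pi_HG(k)+\Pi_L(1-G(k)).$$
Equality holds at $k=s$ for the first and at $k=t$ for the second. In particular, $s<\hat r<t$ when $z$ is interior.

Insert this bound in (2), and use $\int G\,dx=x(\bar r)-\mathbf E[x]$ and $\int(1-G)\,dx=\mathbf E[x]-x(\underline r)$. Every schedule then satisfies
$$\Delta(\hat r)\le z\,\mathbf E[x]+\Pi_H\,x(\bar r)-\Pi_L\,x(\underline r). \tag{3}$$
For interior $z$, equality holds if $x$ increases only at $s$ and $t$.

**Lemma 1.** *For every quote with interior $z$ and every $\varepsilon>0$, some blocked set contains a three-tier schedule whose opponents form an interval with endpoints within $\varepsilon$ of $s$ and $\hat r$. The same holds with $\hat r$ and $t$ in place of $s$ and $\hat r$.*

*Proof.* Take $Q_0=1/2$. Let $J(x)=\Pi_H\,(x(\bar r))_++\Pi_L\,(-x(\underline r))_+$, which is positive unless $x=0$. For $\eta>0$, define
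$$\mathcal F_\eta=\{x:\ z\,\mathbf E[x]+(1+\eta)J(x)\le0\}.$$
In this technology, average quality falls in proportion to the spread of service levels. Amendments preserve the mean and cannot raise $J$, so Axiom 1 holds. Axiom 2 holds because $z>0$. By (3), each nonzero member has $\Delta(\hat r)\le-\eta J(x)<0$. Since $\Delta$ is continuous, $\mathcal F_\eta$ is blocked.

For small $\xi\ne0$, let $x$ equal $-1$ below $s$, $\xi$ on $[s,t]$, and $h$ above $t$, where
$$h\,t(1-G(t))=sG(s)-z\xi\,(G(t)-G(s))-\xi^2 .$$
As $\xi\to0$, $h$ has a positive limit, so $x$ is a three-tier schedule. Equality holds in (3), and the choice of $h$ makes both sides equal to $-\xi^2$. Thus $x$ satisfies the inequality defining $\mathcal F_\eta$ for $\eta=\xi^2/J(x)$. Scaling $x$ down places all qualities in $[0,1]$ without affecting this inequality or the set of opponents.

Before scaling, $\Delta(r)=\xi(r-\hat r-\xi)$ on $[s,t]$, with slope $-1$ to the left and slope $h$ to the right. The opponents are therefore $[s-O(\xi),\hat r+\xi]$ if $\xi>0$, and $[\hat r+\xi,t+O(|\xi|)]$ if $\xi<0$. ∎

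**Proof of Theorem 1.** (i) The functions $\Pi_L$ and $\Pi_H$ are Lipschitz. By the envelope theorem, $\Pi_L'=G(s)$ and $\Pi_H'=G(t)-1$ for almost every $z$. Hence $\hat r'(z)=G(t)-G(s)$ almost everywhere.

Using the median type as the price in both problems gives $\Pi_H(\underline r)+\Pi_L(\bar r)\ge(\bar r-\underline r)/2$. Therefore
$$\int_R\big[G(t)-G(s)\big]dz=\bar r-\underline r-\Pi_L(\bar r)-\Pi_H(\underline r)\le\frac{\bar r-\underline r}2. \tag{4}$$
Some interior quote thus has $G(t)-G(s)\le1/2$. One of $[s,\hat r]$ and $[\hat r,t]$ then has mass at most $1/4$, and Lemma 1 applies. Appendix A.1 shows that some such interval has mass strictly below $1/4$ unless $G$ is uniform.

(ii) Let $G_0$ have density $\kappa/(1+\kappa)$ on $[0,1]$ and $1/(1+\kappa)$ on $(1,2]$, and take $z=2$. We have $G_0(s)\le\kappa s/(1+\kappa)$, with equality at $s=1$. Hence $s=1$ uniquely maximizes $(2-s)G_0(s)$. It follows that $\hat r=1+1/(1+\kappa)$, so $[s,\hat r]$ has mass $(1+\kappa)^{-2}$.

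Now interpolate the density linearly on $[1-1/j,1+1/j]$, and take $z_j=2-1/j$. The new densities are continuous and have ratio $\kappa$. Their distribution functions converge uniformly to $G_0$, so $s_j\to1$ and $\hat r_j\to\hat r$. Apply Lemma 1 for large $j$. ∎

I turn to the guarantee. For each quote, define a linear functional on Lipschitz functions by
$$\Lambda(\phi)=G(s)\phi(s)+(1-G(t))\phi(t)+\int_s^t\big[\phi(r)-(r-z)\phi'(r)\big]dG(r).$$
Note that $\Lambda(1)=1$. For $\phi=\Delta$, the integrand is $zx-p$. Use budget balance to replace $-\int_s^tp\,dG$ by the payments made outside $[s,t]$, and integrate by parts. This gives
$$\Lambda(\Delta)=\int_{\underline r}^s\psi_L\,x\,dG+z\,M(s,t)+\int_t^{\bar r}\psi_H\,x\,dG,\qquad M(s,t):=\int_s^tx\,dG. \tag{5}$$

**Lemma 2.** *Let $\mathbf E[x]\le0$, and suppose that $\Lambda(\Delta)\ge c>0$ for every quote. Then $x$ has an amendment with floor at least $c$ and at most two new tiers. One new tier suffices if each $z$ has a unique quote.*

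*Proof.* At $z=\underline r$ we have $s=\underline r$, so $M\le G(t)\mathbf E[x]\le0$. At $z=\bar r$ we have $t=\bar r$ and $M>0$. Indeed, otherwise $x\le0$ below $s$, and (5) gives $\Lambda(\Delta)\le0$.

The set of $z$ that have a quote with $M\le0$ is closed, and so is the set of $z$ that have a quote with $M\ge0$. These sets are nonempty and cover $R$, so they meet. At a common point $z$, the optimal pairs $(s,t)$ form a product set. Hence one of three cases occurs, and the last two require multiple quotes. In each case I set $\tilde x=x$ wherever nothing else is specified. The floor of $\tilde x$ is attained where $\tilde x=0$.

*Case 1: $M(s,t)=0$ for some quote.* Set $\tilde x=0$ on $[s,t]$. This pools an interval at its mean, so it is an amendment. By (1) and (5), its floor is $\Lambda(\Delta)$.

*Case 2: $M(s,t_1)<0<M(s,t_2)$ for two quotes.* Monotonicity of $x$ gives $t_1<t_2$. Set $\tilde x=0$ on $[s,t_1]$ and $\tilde x=M(s,t_2)/(G(t_2)-G(t_1))$ on $(t_1,t_2]$. The latter value is positive and below the mean of $x$ on $(t_1,t_2]$. Also $x<0$ below $s$. So $\tilde x$ is nondecreasing.

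The integral $\int_{\underline r}^r(\tilde x-x)\,dG$ vanishes outside $(s,t_2)$ and is positive at $t_1$. It is concave in $G(r)$ on each of the two pieces, so it is nonnegative. Thus $\tilde x$ is an amendment. Since $t_1$ and $t_2$ are both optimal, $\int_{t_1}^{t_2}(\psi_H-z)\,dG=0$. By (1) and (5), the floor equals $\Lambda(\Delta)$ for the quote $(z,s,t_2)$.

*Case 3: $M(s_1,t)<0<M(s_2,t)$ for two quotes.* Here $s_1<s_2$. Set $\tilde x=0$ on $[s_2,t]$ and $\tilde x=M(s_1,t)/(G(s_2)-G(s_1))$ on $[s_1,s_2)$. The mirror image of Case 2 shows that this is an amendment whose floor is $\Lambda(\Delta)$ for the quote $(z,s_1,t)$. ∎

It remains to bound $\Lambda(\Delta)$ using only the set of types who gain little. For $k\in[s,t]$, direct computation gives
$$A(k):=\Lambda\big((k-r)_+\big)=\Pi_L-(z-k)G(k)\ge0,$$
$$B(k):=\Lambda\big((r-k)_+\big)=\Pi_H-(k-z)(1-G(k))\ge0 .$$

**Lemma 3.** *Fix a quote and a convex Lipschitz function $\phi$ on $[s,t]$. Then $\Lambda(\phi)\ge0$ if either $\phi\ge0$, or the interval $\{\phi<0\}$ has endpoints $a<b$ that satisfy*
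$$\frac{A(k)}{k-a}+\frac{B(k)}{b-k}\ge1\qquad\text{for all }k\in(a,b). \tag{6}$$

*Proof.* A convex function is its minimum plus a nonnegative mixture of the functions $(k-r)_+$ and $(r-k)_+$. This settles the first case.

In the second case, write
$$\phi(r)=\phi(a)\frac{b-r}{b-a}+\phi(b)\frac{r-a}{b-a}+\int_{(s,t)}\Gamma_k(r)\,d\phi'(k).$$
Here $\Gamma_k$ vanishes at $a$ and $b$ and is affine except for a unit increase in slope at $k$. It equals $(k-r)_+$ if $k\le a$, and $(r-k)_+$ if $k\ge b$. If $a<k<b$, it is a positive multiple of
$$\frac{(k-r)_+}{k-a}+\frac{(r-k)_+}{b-k}-1 .$$
By (6), $\Lambda(\Gamma_k)\ge0$ for every $k$.

Next, $\phi(a)\le0$, with equality unless $a=s$. Suppose that $a=s$. We have $A(s)=A'(s)=0$, by the first-order condition if $s$ is interior and by inspection if $s=z=\underline r$. Letting $k\downarrow s$ in (6) gives $B(s)\ge b-s$, that is, $\Lambda(b-r)\le0$. So the first term in the expansion of $\phi$ contributes a nonnegative amount. The second term is symmetric. ∎

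Two-tier schedules admit a direct construction, given in Appendix A.1.

**Lemma 4.** *Let $x$ have two tiers, with $\mathbf E[x]\le0$, and let $c>0$. If $\{\Delta<c\}$ has length at most $1/(4\bar g)$, then $x$ has a three-tier amendment with floor at least $c$.*

**Proof of Theorem 2.** Let $\omega=\sqrt\kappa/(1+\kappa)\le1/2$. By hypothesis, $\{\Delta<c\}$ has length at most $\omega^2/\bar g$. Lemma 4 therefore covers the case $n=2$.

In general, fix a quote and a point $k\in[s,t]$. I claim that
$$\sqrt{\bar gA(k)}+\sqrt{\bar gB(k)}\ge\omega. \tag{7}$$
Put $u=G(k)$ and $q=1-u$. For $\sigma\in[0,u]$ and $\tau\in[0,q]$, try the prices $s'=G^{-1}(u-\sigma)$ and $t'=G^{-1}(u+\tau)$ in the dealer's two problems. This gives
$$A(k)\ge(k-s')(u-\sigma)-(z-k)\sigma,\qquad B(k)\ge(t'-k)(q-\tau)+(z-k)\tau. \tag{8}$$
Let $\zeta=\bar g(z-k)$. Since $z\in R$, we have $-\kappa u\le\zeta\le\kappa q$. Also $\bar g(k-s')\ge\sigma$ and $\bar g(t'-k)\ge\tau$, so
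$$\bar gA\ge\sigma(u-\zeta-\sigma),\qquad \bar gB\ge\tau(q+\zeta-\tau).$$

By symmetry, assume that $\zeta\ge0$, and write $y=q+\zeta$.

- Taking $\sigma=(1-y)_+/2$ gives $\sqrt{\bar gA}\ge(1-y)_+/2\ge\omega(1-y)_+$.
- If $\zeta\le q$, taking $\tau=y/2$ gives $\sqrt{\bar gB}\ge y/2\ge\omega y$.
- If $q<\zeta\le\kappa q$, taking $\tau=q$ gives $\sqrt{\bar gB}\ge\sqrt{q\zeta}\ge\omega y$, because $\sqrt v/(1+v)$ decreases for $v\ge1$.

Adding the bounds proves (7).

Now apply Lemma 3 to $\phi=\Delta-c$ on $[s,t]$. If $\phi$ is somewhere negative, the Cauchy–Schwarz inequality and (7) give
$$\frac{A}{k-a}+\frac{B}{b-k}\ge\frac{(\sqrt A+\sqrt B)^2}{b-a}\ge\frac{\omega^2}{\bar g(b-a)}\ge1 .$$
Hence $\Lambda(\Delta)\ge c$ for every quote, and Lemma 2 supplies the amendment.

Finally, if $g$ is log-concave, then so are $G$ and $1-G$ (Bagnoli and Bergstrom, 2005). The dealer's objectives are then strictly log-concave where positive. Quotes are unique, and one new tier suffices. ∎

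## 4 Applications

This section gives three further tests based on approval. Their proofs are in the appendix.

### 4.1 Two-Lane Highways

For two tiers and uniform types, the quota is exact reform by reform, and not only in the worst case.

**Proposition 1.** *Let $G$ be uniform, let $x$ have two tiers with $\mathbf E[x]\le0$, and let $c>0$. Then $x$ has an amendment with floor at least $c$ if and only if $\Pr[\Delta<c]\le1/4$. In that case three tiers suffice.*

Consider a two-lane highway with uniform types and any congestion technology that satisfies Axiom 2. Kinks and fixed costs of separation are allowed. Every feasible policy is an amendment of a deterministic assignment to lanes. Proposition 1 therefore says that *a strict Pareto improvement exists if and only if some ordinary toll lane, with revenue rebated equally, benefits more than three quarters of commuters*.

In the example of Section 2, the floor $1/20$ is the first quartile of the original gains and cannot be raised. If the delay is four minutes instead of three, the express lane still raises total surplus and has approval $5/8$. No amendment then benefits everyone.

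### 4.2 Log-Concave Types

For distributions with thin tails, $\kappa$ is large. The difficulty is real: a reform can do irreparable harm to a few agents in a tail. Under log-concavity it disappears once we know that the opponents lie away from the tails.

**Proposition 2.** *Let $g$ be log-concave, let $\mathbf E[x]\le0$, and let $c>0$. Suppose that $\{\Delta<c\}$ lies in an interval of mass $\delta$ that has mass at least $2\delta$ on each side. Then $x$ has an amendment with floor at least $c$ and at most one new tier. The factor $2$ cannot be replaced by any number below $3/2$. Moreover, the supremum of $\theta(G)$ over log-concave densities is $1$.*

It is thus enough that the opponents be outnumbered by more than two to one among lower types, and again among higher types. For instance, suppose that the opponents of a priority system lie strictly inside the middle quintile. Then the system can be amended to benefit everyone, whatever the log-concave density. The last statement of the proposition shows that a count of opponents, without their location, cannot give such a guarantee.

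### 4.3 Several Dimensions of Quality

Suppose that quality is a vector, such as travel times on $d$ road segments. Types are uniform on a convex body $K\subset\mathbb R^d_+$. A mechanism is a bounded, incentive-compatible, budget-balanced pair $(x,p)$, with gain $\Delta=r\cdot x-p$. An amendment is a mechanism whose quality distribution is a mean-preserving contraction of the original one.

Call a mechanism *interior* if every type on the boundary of $K$ gains at least the $1/(d+1)$ quantile of $\Delta$. Define
$$\delta_d=\frac{d^d}{(d+1)^{d+1}} .$$

**Proposition 3.** *If an interior mechanism has $\Pr[\Delta<c]\le\delta_d$, then it has an amendment with floor at least $c$ and at most one new tier. Conversely, for every $\varepsilon>0$, there are a simplex $K$ and an interior mechanism with $d+1$ tiers and approval above $1-\delta_d-\varepsilon$, all of whose amendments have a negative floor. This mechanism lowers average quality in every dimension.*

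For interior mechanisms, the worst-case quota is therefore $3/4$ in one dimension, $23/27$ in two, and about $1-1/(ed)$ when $d$ is large.

## 5 Concluding Remarks

In the model of KD, the existence of a Pareto improvement does not depend on frictions being negligible. One sufficiently popular reform is enough. The required approval is three quarters for uniform types and strictly more for all others. Its worst case at density ratio $\kappa$ is $1-(1+\kappa)^{-2}$.

Approval here means sincere preference, and computing the amendment requires knowledge of $G$. The amendment also gives up some total surplus, since it pools agents who were previously sorted. I have not determined the best factor in Proposition 2, which lies between $3/2$ and $2$. Nor do I know whether Theorem 2 ever needs its second new tier.

## A Omitted Proofs

### A.1 Proofs for Section 3

**The strict bound in Theorem 1(i).** Suppose that $[s,\hat r]$ and $[\hat r,t]$ both have mass at least $1/4$ at every interior quote. I show that $G$ is uniform.

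By (4), both masses equal $1/4$ for almost every $z$. Hence $\hat r'=1/2$ almost everywhere, so $z=2\hat r(z)+C$ for a constant $C$. Since the set of quotes is closed, every $z\in R$ has a quote with $G(s)=G(\hat r)-1/4$ and $G(t)=G(\hat r)+1/4$. As $z$ traverses $R$, the number $v=G(s)$ therefore traverses $[0,1/2]$.

Let $\rho=G^{-1}$, which is continuously differentiable. The first-order condition $z=\psi_L(s)$ reads
$$(v\rho(v))'=2\rho(v+\tfrac14)+C.$$
Integrating gives $\rho(v)=C+2\int_0^1\rho(\frac14+\lambda v)\,d\lambda$. Differentiate this identity, and treat the condition $z=\psi_H(t)$ in the same way. For $v\in[0,1/2]$, we obtain
$$\rho'(v)=\int_0^12\lambda\,\rho'(\tfrac14+\lambda v)\,d\lambda,\qquad \rho'(1-v)=\int_0^12\lambda\,\rho'(\tfrac34-\lambda v)\,d\lambda .$$

Both right-hand sides are weighted averages of $\rho'$. If $\rho'$ attains its maximum over $[0,1]$ at some $v\le1/2$, the first identity and continuity show that it attains it at $1/4$. Taking $v=1/4$ then shows that it attains it at $1/2$. The second identity gives the same conclusion for a maximizer above $1/2$. The argument applies equally to the minimum. So $\rho'$ is constant. ∎

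**Proof of Lemma 4.** Let $x=-x_L$ below the threshold $k$ and $x=x_H$ above it. Put $u=G(k)$ and $q=1-u$. Then $x_L>0$ and $qx_H\le ux_L$. By (2), $\Delta(k)=k(qx_H-ux_L)\le0$.

First, $x_H>0$. Otherwise all types above $k$ are opponents, so $u\ge3/4$. Moreover $\Delta(k)\le-kux_L$, so the opponents extend at least $\min\{k-\underline r,ku\}\ge u^2/\bar g$ below $k$. This contradicts the hypothesis.

Let $m=c-\Delta(k)>0$, and define
$$\sigma=\min\{u,2\bar gm/x_L\},\qquad\tau=\min\{q,2\bar gm/x_H\}.$$
The set $\{\Delta<c\}$ has length
$$\min\{k-\underline r,m/x_L\}+\min\{\bar r-k,m/x_H\}\ge\frac{\sigma+\tau}{2\bar g}.$$
Hence $\sigma+\tau\le1/2$.

Replace $x$ by $0$ between $s'=G^{-1}(u-\sigma)$ and $t'=G^{-1}(u+\tau)$. By (1), the new floor is
$$\begin{aligned}f&=t'(q-\tau)x_H-s'(u-\sigma)x_L\\&=\Delta(k)+k(\sigma x_L-\tau x_H)+(t'-k)x_H(q-\tau)+(k-s')x_L(u-\sigma).\end{aligned}$$
We have $\sigma x_L\ge\tau x_H$. Also $(t'-k)x_H\ge2m$ unless $\tau=q$, and $(k-s')x_L\ge2m$ unless $\sigma=u$. Therefore
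$$f\ge\Delta(k)+2m(1-\sigma-\tau)\ge c.$$

Since $f>0$, its first expression forces $\tau<q$. Thus $2\bar gm<qx_H\le ux_L$, which gives $\sigma<u$ and $\sigma x_L=\tau x_H$. The interval was therefore pooled at its mean, and the new schedule is a three-tier amendment. ∎

### A.2 Proofs for Section 4.1

Sufficiency in Proposition 1 is Lemma 4. For necessity, suppose that some amendment has floor at least $c$, and keep the notation $k,x_L,x_H$. We must have $x_H>0$, since otherwise every amendment $\tilde x$ has average gain $\mathbf E[r\tilde x]\le0$. So $\Delta$ is V-shaped, with its minimum at $k$.

For uniform $G$, the quotes are $s=(\underline r+z)/2$ and $t=(z+\bar r)/2$. Thus $[s,t]$ can be any interval of mass $1/2$. Integration by parts shows that $\Lambda(\phi)$ is the average of $\phi$ on $[s,t]$.

Choose $[s,t]$ to be the worst-off half under $x$. It contains $k$, so (5) gives
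$$\Lambda(\Delta)=z\,\mathbf E[x]+\Pi_Hx_H+\Pi_Lx_L .$$
By (3), this bounds the floor of every amendment. Hence $\Lambda(\Delta)\ge c$.

Note that $M(s,t)$ has the sign of $\Delta(t)-\Delta(s)$. If $\Delta(t)<\Delta(s)$, then $t=\bar r$, and (5) gives $\Lambda(\Delta)\le0$. If $\Delta(t)>\Delta(s)$, then $s=\underline r$, and $M(s,t)>0$ contradicts $\mathbf E[x]\le0$. So $\Delta(s)=\Delta(t)$.

Gains within the worst-off half are therefore uniformly distributed. Their mean $\Lambda(\Delta)$ is the first quartile of $\Delta$, and $\Pr[\Delta<c]\le1/4$ follows. ∎

### A.3 Proofs for Section 4.2

Quotes are unique under log-concavity, and the hypothesis of Proposition 2 passes to subintervals. By Lemmas 2 and 3, it suffices to verify (6) for any $[a,b]\subset[s,t]$ of mass $\delta$ with $\alpha:=G(a)\ge2\delta$ and $1-G(b)\ge2\delta$. Necessarily $\delta\le1/5$.

The function $I=g\circ G^{-1}$ is positive. It is concave, because its derivative is $(\log g)'\circ G^{-1}$. Hence $1/I$ is convex. Moreover, for $v\in(0,1)$ and $v'\in[\alpha,\alpha+\delta]$,
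$$\frac{I(v)}{I(v')}\le\max\left\{\frac v{v'},\frac{1-v}{1-v'}\right\}\le1+\frac{|v-v'|}{2\delta}. \tag{9}$$

Fix $k\in(a,b)$, with $u=G(k)$ and $q=1-u$. Let $\lambda=(k-a)/(b-a)$ and $\mu=(u-\alpha)/\delta$. By (9), $g$ varies by a factor of at most $3/2$ on $[a,b]$. So $\lambda(1-\mu)$ and $\mu(1-\lambda)$ are within a factor $3/2$ of each other, which yields
$$|\lambda-\mu|\le\tfrac18,\qquad\lambda\ge\tfrac23\mu,\qquad1-\lambda\ge\tfrac23(1-\mu). \tag{10}$$

Use (8) with $\sigma=2\delta\lambda$ and $\tau=2\delta(1-\lambda)$. The terms in $z-k$ cancel in (6). Two applications of Jensen's inequality to $1/I$ give
$$\frac A{k-a}+\frac B{b-k}\ge\frac{2\delta}{b-a}\left[\frac{u-\sigma}{I(u-\sigma/2)}+\frac{q-\tau}{I(u+\tau/2)}\right]\ge\frac{2\delta(1-2\delta)}{(b-a)\,I(\alpha+\delta\nu)},$$
where $\nu=\mu-\lambda+w$ and $w=(q-\tau)/(1-2\delta)\in[0,1]$.

Since $b-a=\int_\alpha^{\alpha+\delta}dv'/I(v')$, inequality (9) implies
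$$(b-a)\,I(\alpha+\delta\nu)\le\delta\left[1+\tfrac12\int_0^1|\nu-y|\,dy\right]\le\delta\left[\tfrac98+\tfrac12\left(\nu-\tfrac12\right)^2\right].$$
It remains to check that the last bracket is at most $2(1-2\delta)$.

- If $\delta\le1/6$, use $|\nu-\frac12|\le\frac58$. The bracket is at most $169/128<4/3$.
- If $1/6<\delta\le1/5$, then (10) gives $u-\sigma\ge\delta(2+\mu-2\lambda)\ge\delta$ and $q-\tau\ge\delta(1-\mu+2\lambda)\ge\delta$. So $w\in[\frac14,\frac34]$ and $|\nu-\frac12|\le\frac38$. The bracket is at most $153/128<6/5$.

This proves the guarantee.

For the factor $3/2$, take $G$ uniform on $[0,1]$ and $z=3/4$. Lemma 1 then gives blocked sets containing schedules whose opponents approach $[3/8,5/8]$.

For the last claim, take $g\propto e^{-r}$ on $[0,T]$ and $z=T/2$. The first-order condition is $s+e^s-1=T/2$. Hence $1-G(s)\to0$ as $T\to\infty$, and Lemma 1 gives $\theta(G)\to1$. ∎

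### A.4 Proofs for Section 4.3

**The guarantee.** Incentive compatibility makes $\Delta$ convex and Lipschitz, with $\nabla\Delta=x$ almost everywhere. Let $\gamma$ be the quantile function of $\Delta$. Put $h=\gamma(1/(d+1))$ and $\phi=(h-\Delta)_+$. The mechanism is interior, so $\phi$ vanishes on $\partial K$. The divergence theorem gives
$$\mathbf E[\nabla\phi]=0,\qquad\mathbf E[r\cdot\nabla\phi]=-d\,\mathbf E[\phi].$$

By the first identity, $x$ integrates to zero on $\{\Delta<h\}$. Replacing $x$ by zero on that set is therefore a mean-preserving contraction. It is implementable, since the result is the gradient of the convex function $\max\{\Delta,h\}=\Delta+\phi$. By the second identity, the budget-balanced gain is $\max\{\Delta,h\}-(d+1)\mathbf E[\phi]$. The floor is thus
$$h-(d+1)\mathbf E[\phi]=\mathbf E[\gamma(V)],\qquad V\text{ uniform on }[0,1/(d+1)].$$

The Brunn–Minkowski inequality, applied to the sublevel sets of $\Delta$, shows that $y\mapsto\Pr[\Delta\le y]^{1/d}$ is concave for $y\ge\min\Delta$. Hence $\rho\mapsto\gamma(\rho^d)$ is convex. Let
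$$\beta=\mathbf E[V^{1/d}]=\frac d{d+1}(d+1)^{-1/d},$$
so that $\beta^d=\delta_d$. Jensen's inequality gives $\mathbf E[\gamma(V)]\ge\gamma(\delta_d)$. Finally, $\gamma(v)\ge c$ for all $v>\delta_d$, and $\gamma$ is continuous on $(0,1)$. So the floor is at least $c$.

**The example.** Let $y_0,\dots,y_d$ be the vertices of a regular simplex centered at the origin, and let $N(w)=\max_iy_i\cdot w$. Take $k=T\mathbf 1$ with $T$ large, and $K=k+\{N\le1\}$. For small $\eta>0$, put $\ell=(\beta+\eta)/(dT)$.

Offer $x=y_i-\ell\mathbf 1$ at price $k\cdot y_i$, for $i=0,\dots,d$. By symmetry, the tiers have equal mass. So the budget balances and $\mathbf E[x]=-\ell\mathbf 1$. Gains are
$$\Delta(k+w)=N(w)-\beta-\eta-\ell\,w\cdot\mathbf 1 .$$
As $T\to\infty$, the last term vanishes uniformly. The mechanism is therefore interior for large $T$, and its mass of opponents tends to $(\beta+\eta)^d$. This is below $\delta_d+\varepsilon$ for small $\eta$.

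Consider any amendment, with gain $\tilde\Delta$, and set
$$U(w)=\tilde\Delta(k+w)-\tilde\Delta(k)+\ell\,w\cdot\mathbf 1.$$
Then $U$ is convex and $U(0)=0$. Its gradient has mean zero and lies in the convex hull of the $y_i$. Budget balance gives
$$\tilde\Delta(k)=\mathbf E[w\cdot\nabla U-U]-\beta-\eta .$$

Write $w=\rho\,\vartheta$ with $N(\vartheta)=1$. Then $\rho$ has distribution function $\rho^d$ and is independent of $\vartheta$, and $\mathbf E[\vartheta]=0$. Fix a subgradient $y^*$ of $U$ at $0$. On each ray, $f(\rho)=U(\rho\vartheta)$ is convex, with $f(0)=0$ and $y^*\cdot\vartheta\le f'\le1$. Since $\max_{\rho\in[0,1]}\rho(1-\rho^d)=\beta$,
$$\mathbf E[\rho f'(\rho)-f(\rho)\mid\vartheta]=\int_0^1\rho(1-\rho^d)\,df'(\rho)\le\beta\,(1-y^*\cdot\vartheta).$$
Averaging over $\vartheta$ gives $\mathbf E[w\cdot\nabla U-U]\le\beta$. Hence $\tilde\Delta(k)\le-\eta<0$. ∎
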